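# Randomized Controlled Trials Under Strong Influence: Minimax Rates in the Bernoulli Interference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants in a randomized controlled trial often influence each other. In the Bernoulli interference model of Schwarz, each of $n$ units has at most $d$ potential influencers. Each edge is active independently with a known probability, and an active edge passes on $\alpha$ times the influencer's base outcome. Schwarz gives an estimator of the average treatment effect that is guaranteed to exist for $\alpha<1/d$. We determine how far this restriction can be relaxed, for potential outcomes in $[-1,1]$, known $\alpha$ and exact observations.

First, we drop the restriction entirely. Let $d\ge3$ and let the random network have at most $h\le d$ bits of entropy per unit. In the worst case over such networks and all $\alpha$, the best design and estimator have mean squared error of order $\min\{1,(h+\log d)/\log n\}^2$. Without an entropy constraint, consistent estimation at every strength is therefore possible exactly when $d=o(\log n)$. Our estimator is nonlinear and takes exponential time. Linear estimators fail already for $d=1$.

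Second, for $d\le n/2$ and a given $\alpha\le 2^{d/6}$, the optimal worst-case mean squared error is of order $\min\{1,(1+\alpha^2d)/n\}$.

# 1 Introduction

### Origin and Relevance

Schwarz [Sch21] models spillover by $y'=(I+C)y$. Here $y$ holds the units' base outcomes, $y'$ is what the experimenter sees, and $C$ is an unobserved random adjacency matrix with known expectation $A$. For an assignment $z\in\{\pm1\}^n$ with mean zero, he shows that
$$\hat\tau_{net}=\tfrac2n\langle z,(I+A)^{-1}y'\rangle$$
is unbiased for the average treatment effect. His first concrete example is the Bernoulli model, in which every edge has weight $0$ or $\alpha$. There, the condition $\alpha<1/d$ ensures that the inverse exists [Sch21, Section 3.3]. He leaves open when the familiar $1/n$ decay of the variance survives interference [Sch21, Section 3.6].

### Challenge

As $\alpha$ grows, a unit's own outcome becomes a vanishing part of its observation. One would expect large $\alpha$ to make the trial useless. This is correct for linear estimators, and it is correct for all estimators when the edge weights are uniformly distributed. In the Bernoulli model it turns out to be false.

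### Key idea

To hide the treatment effect of many units, the spillover on each of them must be uncertain over polynomially many values. This takes about $\log n$ bits per unit. A network with $hn$ bits of entropy can therefore hide only a fraction of about $h/\log n$ of the units.

The other source of uncertainty is the kernel of $I+C$. Because $C/\alpha$ is an integer matrix, this kernel has dimension at most $n\log d/\log\alpha$ for $\alpha>1$. We show that these two sources determine the optimal error.

### Overview

Chapter 2 defines the model, states both theorems and reviews the literature. Chapter 3 treats influence of arbitrary strength: we build an estimator, analyze its error and give matching lower bounds. Chapter 4 treats influence of moderate strength and gives an outlook.

# 2 Trials Under Influence: Definition and Review

## 2.1 Formal Definition

We follow the notation of [Sch21]. Unit $i\in[n]$ has *potential outcomes* $a_i,b_i\in[-1,1]$. The *assignment* $z\in\{\pm1\}^n$ is random, and its distribution is the *design*. The *i.i.d. design* is the uniform distribution. With $\mu=(a+b)/2$ and $\delta=(a-b)/2$, the *base outcomes* and the *average treatment effect* are
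$$y_i=\mu_i+z_i\delta_i,\qquad \tau=\frac1n\sum_i(a_i-b_i)=\frac2n\sum_i\delta_i .$$

**Definition 1 (Bernoulli model).** Let $\alpha>0$ and let $P=(p_{ij})\in[0,1]^{n\times n}$ have zero diagonal. Let $G$ have entries $G_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, independent of each other and of $z$. If $G_{ij}=1$, we say that $j$ *influences* $i$. The experimenter knows $P$ and $\alpha$, and observes only $z$ and
$$y'=(I+\alpha G)\,y .$$
The *degree* of $P$ is the largest number of positive entries in a row. Its *entropy per unit* is the Shannon entropy of $G$ in bits, divided by $n$. It is at most the degree.

**Definition 2 (Minimax risk).**
$$R(P,\alpha)=\inf_{\text{design},\ \hat\tau}\ \ \sup_{a,b\in[-1,1]^n}\mathbb E\big[(\hat\tau(z,y')-\tau)^2\big].$$
The infimum is over all designs and all measurable estimators, biased or not. Both may depend on $P$ and $\alpha$.

Throughout, $\log$ has base 2 and $\|\cdot\|$ is the Euclidean norm. We write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$ and $B=I+\alpha P$, and $\odot$ is the entrywise product. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

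## 2.2 Results and Literature

**Theorem 1 (Arbitrary strength).** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$, integers $d\ge3$ and reals $0\le h\le d$. With $P$ ranging over all matrices of degree at most $d$ and entropy per unit at most $h$,*
$$\sup_{\alpha>0}\ \sup_P\ R(P,\alpha)=\Theta\left(\min\Big\{1,\ \frac{h+\log d}{\log n}\Big\}^{2}\right).$$
*The upper bound is attained with the i.i.d. design.*

For $h=d$, the worst-case risk tends to zero exactly when $d=o(\log n)$. For deterministic networks ($h=0$), it does so exactly when $d=n^{o(1)}$. The hard instances use values of $\alpha$ that grow polynomially in $n$. For smaller $\alpha$ we have the following.

**Theorem 2 (Moderate strength).** *Let $1\le d\le n/2$ be an integer and let $0<\alpha\le2^{d/6}$. With $P$ ranging over all matrices of degree at most $d$,*
$$\sup_P R(P,\alpha)=\Theta\left(\min\Big\{1,\ \frac{1+\alpha^2d}{n}\Big\}\right).$$
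*The upper bound holds for every $\alpha>0$.*

In this range, the rate $1/n$ thus extends beyond $\alpha<1/d$ to $\alpha=O(1/\sqrt d)$, and no further.

**Earlier bounds.** The analysis in [Sch21] concerns the single estimator $\hat\tau_{net}$. Since $G$ has zero diagonal, $\tau$ is what other authors call the direct effect. Sävje, Aronow and Hudgens [SAH21] show that standard estimators can recover this effect under limited unknown interference.

The closest minimax results are those of Kandiros, Harshaw and Sävje [KHS26] and of Karwa and Airoldi [KA26], who also optimize over all designs and estimators. For example, [KHS26] bounds the risk for the direct effect by $O(\lambda/n)$, where $\lambda$ is the top adjacency eigenvalue of the network. Both works allow far more general interference than we do. However, they bound the outcomes *including* spillover. In our model these can be as large as $1+\alpha d$, so their upper bounds acquire a factor $(1+\alpha d)^2$ and give no consistency for $\alpha\ge\sqrt n$. Theorem 1 is uniform in $\alpha$.

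**Borrowed ideas.** We mix projections with exponential weights, as Leung and Barron do in regression [LB06]. Our sum over temperatures is in the spirit of the identity between information and integrated estimation error [GSV05]. Lemma 6 is Lück's determinant argument [Lüc94]. Chapter 4 uses Gaussian sign rounding [GW95], which [Thi+26] applies to network designs. The lower bounds use Le Cam's method [Tsy09], as does [KHS26].

## 2.3 Why Not a Linear Estimator, and Why Bernoulli Weights?

We first record the form of Le Cam's method that we need.

**Lemma 3.** *Suppose two distributions over potential outcomes have $\tau=\tau_0$ and $\tau=-\tau_0$, respectively. Suppose that for each fixed $z$, the two resulting laws of $y'$ are within total variation distance $1/2$. Then the minimax risk is at least $\tau_0^2/2$.*

*Proof.* Under any design, the two laws of $(z,y')$ have a common part of mass at least $1/2$. Integrate $\frac12[(\hat\tau-\tau_0)^2+(\hat\tau+\tau_0)^2]\ge\tau_0^2$ over this part. ∎

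**Lemma 4.** *Let $n$ be even. Arrange the units in pairs, each with a single potential edge from a source to a target.*

1. *In the Bernoulli model with edge probabilities $1/2$ and $\alpha\ge\sqrt n$, every estimator $w_0(z)+\langle w(z),y'\rangle$ has worst-case mean squared error at least $1/6$ under every design.*
2. *If instead the edge weights are independent and uniform on $[0,\alpha]$ with $\alpha\ge2n$, every design and estimator have worst-case mean squared error at least $1/2$.*

*Proof.* Give the sources $a_i=b_i=1$. Give all targets $a_i=-b_i=1$, or all targets $a_i=-b_i=-1$. Then $\tau=\pm1$.

For part 1, let $R$ be the larger of the two mean squared errors. The conditional variance given $z$ shows that $\frac{\alpha^2}{4}\mathbb E\sum_{\text{targets}}w_i^2\le R$. The two means of the estimator therefore differ by $2|\mathbb E\sum_{\text{targets}}w_iz_i|\le2\sqrt{2R}$. They also differ by at least $2-2\sqrt R$. Hence $R\ge(1+\sqrt2)^{-2}>1/6$.

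For part 2, each target contributes total variation $2/\alpha$, and Lemma 3 applies. ∎

Part 1 covers $\hat\tau_{net}$. Part 2 is an instance of the second example model of [Sch21].

# 3 Influence of Arbitrary Strength

This chapter proves Theorem 1, and $n$ is sufficiently large throughout. The estimator $0$ has risk at most $4$. For the upper bound, it therefore suffices to assume $d\le n^{1/16}$ and to achieve root mean squared error $O((h+\log d)/\log n)$.

## 3.1 Our Average Treatment Effect Estimator

**Intuition.** Suppose $\alpha$ is large and $j$ is fairly likely to influence $i$. Then the outcome of $j$ is amplified in $y'_i$, and we can read it there. The difficult units are those that rarely influence anybody. For them, we list the possible networks, work out which spillovers each network permits, and subtract a weighted average.

**Splitting the units.** We define a set $K$ of units and a reading position $i(j)$ for each $j\in K$.

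- If $\alpha\le n^{1/4}$, let $K=[n]$ and $i(j)=j$.
- If $\alpha>n^{1/4}$, let $K=\{j:\max_ip_{ij}\ge n^{-1/4}\}$ and let $i(j)$ attain the maximum.

Put $L=[n]\setminus K$ and
$$\hat\theta_K=\sum_{j\in K}\frac{z_j\,y'_{i(j)}}{B_{i(j),j}} .$$

**Candidate spillovers.** Let $s=2dn^{3/4}$ and $q_g=\Pr[G=g]$. Let $\mathcal G$ be the set of matrices $g$ with $q_g>0$ that have at most $s$ ones in the columns indexed by $L$. For $g\in\mathcal G$, define the affine subspace
$$V_g=\big\{\alpha(gx)_L:\ x\in\mathbb R^n,\ ((I+\alpha g)x)_K=y'_K\big\}\subseteq\mathbb R^L .$$
We give $V_g$ the weight $q_g$, and discard it if it is empty.

**Removing the spillover.** Consider any finite indexed family of affine subspaces $V$ with weights $q_V>0$. Let $\rho_V(x)$ be $x$ minus its nearest point in $V$. For $\beta>0$ and an integer $T\ge1$, define
$$F_\beta(x)=\frac{\sum_Vq_V\,e^{-\beta\|\rho_V(x)\|^2/2}\,\rho_V(x)}{\sum_Vq_V\,e^{-\beta\|\rho_V(x)\|^2/2}},\qquad F=\frac1T\sum_{k=1}^TF_{\beta_k},\qquad\beta_k=2^{-k-4}.\tag{1}$$

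**Definition 3 (Our estimator).** Apply (1) to the family $(V_g)$ with $T=\lfloor\frac18\log n\rfloor$. Set $\hat\theta_L=\langle z_L,F(y'_L)\rangle$, or $\hat\theta_L=0$ if $L$ or the family is empty. Then $\hat\tau$ is $\frac2n(\hat\theta_K+\hat\theta_L)$, clipped to $[-2,2]$.

## 3.2 Error Analysis

We use the i.i.d. design. The analysis needs three lemmas, and the first handles the units in $K$.

**Lemma 5.** $\big\|\hat\theta_K-\sum_{j\in K}\delta_j\big\|_{L^2}=O(d^{3/2}n^{3/4})$.

*Proof.* Write $\gamma_j=B_{i(j),j}$ and $\tilde\gamma_j=(I+\alpha G)_{i(j),j}$. In both cases of the definition of $K$, we have $(1+\alpha d)/\gamma_j\le2dn^{1/4}$.

Decompose $y'_{i(j)}=\tilde\gamma_j\delta_jz_j+r_j$. Then $|r_j|\le1+\alpha d$. Moreover, $r_j$ is a function of $G$ and of a fixed set of at most $d$ coordinates of $z$, which does not include $z_j$. The error equals
$$\sum_{j\in K}\delta_j\frac{\tilde\gamma_j-\gamma_j}{\gamma_j}+\sum_{j\in K}\frac{z_jr_j}{\gamma_j}.$$
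Each summand is at most $2dn^{1/4}$ in absolute value. The summands of the first sum are independent and centered. In the second sum, $\mathbb E[z_jr_jz_kr_k]=0$ for $k\ne j$ unless $r_j$ depends on $z_k$. So its second moment has at most $n(d+1)$ nonzero terms. ∎

The second lemma will show that the candidate subspaces have small dimension.

**Lemma 6 (after [Lüc94]).** *Let $g\in\{0,1\}^{m\times m}$ have row sums at most $d$, where $d\ge1$, and let $\alpha>1$. Then $\dim\ker(I+\alpha g)\le m\log d/\log\alpha$.*

*Proof.* Suppose the dimension is $k\ge1$. Then $-1/\alpha$ is an eigenvalue of $g$ with multiplicity at least $k$. Up to sign, the product of the nonzero eigenvalues is a nonzero coefficient of the characteristic polynomial, and hence a nonzero integer. Every eigenvalue has modulus at most $d$. Thus $1\le\alpha^{-k}d^m$. ∎

The third lemma is the main step. We bound the error of each $F_\beta$ by an increment of a log-partition function, and these increments telescope.

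**Lemma 7.** *Let $m\le n$. Consider a finite family of affine subspaces of $\mathbb R^m$, each of dimension at most $r$, with positive weights summing to at most $1$. Let $x_0$ be within distance $\sqrt n$ of a member of weight $q_*$.*

*Let $z\in\{\pm1\}^m$ be fixed on a set $S$ with $|S|\le s$, and independent and uniform elsewhere. Let $\delta\in[-1,1]^m$ vanish on $S$. Then $F$ from (1) satisfies*
$$\Big\|\langle z,F(x_0+z\odot\delta)\rangle-\sum_i\delta_i\Big\|_{L^2}\le\frac{19\,(\ln(1/q_*)+n)}{T}+4r+2^{T+4}(s+3).$$

*Proof.* Put $\eta=z\odot\delta$. Write $z=\zeta+\sigma$, where $\sigma$ is supported on $S$ and $\zeta$ on its complement. Abbreviate $\rho_V=\rho_V(x_0)$, and let $\Pi_V$ be the orthogonal projection onto the direction space of $V$. The function
$$\psi(\beta)=\ln\sum_Vq_Ve^{-\beta\|\rho_V\|^2/2}$$
is convex, nonincreasing and nonpositive for $\beta\ge0$. Fix $0<\beta\le1/32$ and let $\Delta=\psi(\beta/2)-\psi(\beta)$.

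*Step 1: The error as a weighted average.* We have $\rho_V(x_0+\eta)=\rho_V+\eta-\Pi_V\eta$, as well as $\Pi_V\rho_V=0$ and $\langle z,\eta\rangle=\sum_i\delta_i$. The error of $F_\beta$ is therefore
$$\mathcal E:=\langle z,F_\beta(x_0+\eta)\rangle-\sum_i\delta_i=\frac{\sum_V\omega_V\mathcal E_V}{\sum_V\omega_V},$$
where
$$\mathcal E_V=\langle z,\rho_V\rangle-\langle\Pi_Vz,\Pi_V\eta\rangle,\qquad\omega_V=q_V\exp\Big(-\tfrac\beta2\|\rho_V\|^2-\beta\langle\rho_V,\eta\rangle+\tfrac\beta2\|\Pi_V\eta\|^2\Big).$$
By Jensen's inequality, for either sign,
$$e^{\pm\beta\mathcal E}\le\frac{\sum_V\omega_Ve^{\pm\beta\mathcal E_V}}{\sum_V\omega_V}.\tag{2}$$

*Step 2: The denominator.* Let $\bar\rho$ be the average of the $\rho_V$ with weights proportional to $q_Ve^{-\beta\|\rho_V\|^2/2}$. This vector is not random. Dropping $\|\Pi_V\eta\|^2$ and using Jensen's inequality again gives
$$\sum_V\omega_V\ge\exp\big(\psi(\beta)-\beta\langle\bar\rho,\eta\rangle\big).\tag{3}$$

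*Step 3: The numerator.* Since $\|\sigma\|^2\le s$,
$$|\langle\sigma,\rho_V\rangle|\le\tfrac{s}{2\beta}+\tfrac\beta2\|\rho_V\|^2,\qquad|\langle\Pi_Vz,\Pi_V\eta\rangle|\le\|\Pi_V\zeta\|^2+s+\tfrac12\|\Pi_V\eta\|^2 .$$
Consequently,
$$\omega_Ve^{\pm\beta\mathcal E_V}\le q_V\,e^{\,s-(\beta-\beta^2)\|\rho_V\|^2/2}\cdot e^{\beta\langle\rho_V,\pm\zeta-\eta\rangle}\cdot e^{\beta\|\Pi_V\zeta\|^2}\cdot e^{\beta\|\Pi_V\eta\|^2}.$$

Let $\xi$ be any vector with independent centered entries in $[-1,1]$. Hoeffding's lemma gives $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$. With a standard Gaussian vector $u$ and $0\le t\le1/4$, this implies
$$\mathbb Ee^{t\|\Pi_V\xi\|^2}=\mathbb Ee^{\sqrt{2t}\langle\Pi_Vu,\xi\rangle}\le\mathbb Ee^{t\|\Pi_Vu\|^2}\le(1-2t)^{-r/2}\le e^{2tr}.$$
These bounds apply to $\xi=(\pm\zeta-\eta)/2$, to $\xi=\zeta$ and to $\xi=\eta$. By Hölder's inequality with exponents $2,4,4$, the product of the three random factors has expectation at most $\exp(4\beta^2\|\rho_V\|^2+4\beta r)$. Summing over $V$,
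$$\mathbb E\sum_V\omega_Ve^{\pm\beta\mathcal E_V}\le e^{\,s+4\beta r+\psi(\beta-9\beta^2)}\le e^{\,s+4\beta r+\psi(\beta)+18\beta\Delta}.\tag{4}$$
The last step uses convexity and $\beta-9\beta^2=(1-18\beta)\beta+18\beta\cdot\frac\beta2$.

*Step 4: One value of $\beta$.* Let
$$X=\beta\big(|\mathcal E|-\langle\bar\rho,\eta\rangle-4r-18\Delta\big)-s.$$
Equations (2)–(4) give $\mathbb Ee^X\le2$. As $\max(X,0)^2\le e^X$, we obtain
$$\|\mathcal E\|_{L^2}\le\|\bar\rho\|+4r+18\Delta+(s+2)/\beta .$$
By convexity, $\|\bar\rho\|^2\le-2\psi'(\beta)\le4\Delta/\beta$, and so $\|\bar\rho\|\le\Delta+1/\beta$. Therefore
$$\|\mathcal E\|_{L^2}\le19\big(\psi(\beta/2)-\psi(\beta)\big)+4r+(s+3)/\beta .$$

*Step 5: Averaging.* Average this bound over $\beta_1,\dots,\beta_T$. The increments of $\psi$ sum to
$$\psi(\beta_T/2)-\psi(\beta_1)\le-\psi(\beta_1)\le\ln(1/q_*)+n/64.$$
The lemma follows by the triangle inequality. ∎

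*Proof of the upper bound in Theorem 1.* If $L$ is empty, Lemma 5 suffices. So assume $L\ne\emptyset$, which implies $\alpha>n^{1/4}$.

*The true network is a candidate.* The number of ones of $G$ in the columns indexed by $L$ has mean and variance at most $dn\cdot n^{-1/4}=s/2$. Chebyshev's inequality gives $\Pr[G\notin\mathcal G]\le2/s\le n^{-3/4}$. Because of clipping, this event adds at most $16n^{-3/4}$ to the risk.

*The candidates have small dimension.* For $g\in\mathcal G$, let $S(g)\subseteq L$ index the nonzero columns of $g$ in $L$. Then $|S(g)|\le s$. The definition of $V_g$ involves only $x_K$ and $x_{S(g)}$. Once $x_{S(g)}$ is chosen, $x_K$ is determined up to $\ker(I+\alpha g_{KK})$. By Lemma 6,
$$\dim V_g\le r:=s+4n\log d/\log n .$$

*Applying Lemma 7.* Condition on $G=g\in\mathcal G$, put $S=S(g)$, and condition on $z_{K\cup S}$. This fixes $gy$ and $y'_K$, and hence the whole candidate family. The remaining signs stay independent and uniform.

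Let $\tilde\delta$ be $\delta_L$ with the entries in $S$ set to zero. Then $y'_L=x_0+z_L\odot\tilde\delta$ for a fixed vector $x_0$, which differs from $\alpha(gy)_L\in V_g$ by at most $1$ in each coordinate. Lemma 7 shows that the conditional $L^2$ norm of $\hat\theta_L-\sum_{i\in L}\delta_i$ is at most
$$\frac{19(\ln(1/q_g)+n)}T+4r+2^{T+4}(s+3)+s=O\Big(\frac{\ln(1/q_g)+n\log d}{\log n}+n^{15/16}\Big).$$

*Averaging over the network.* The variable $\ln(1/q_G)$ has mean at most $hn$. It is a sum of at most $dn$ independent terms, each with second moment $p\ln^2p+(1-p)\ln^2(1-p)<2$. Its $L^2$ norm is therefore at most $hn+\sqrt{2dn}\le(h+1)n$.

Clipping does not increase the error. Adding Lemma 5 and multiplying by $2/n$, we get
$$\|\hat\tau-\tau\|_{L^2}=O\Big(\frac{h+\log d}{\log n}+n^{-1/16}\Big)=O\Big(\frac{h+\log d}{\log n}\Big).\qquad∎$$

## 3.3 Lower Bound: The Entropy Term

A single unit has too few random edges to hide its outcome. We use a chain of units to collect the random bits of many edges into the binary digits of one large uniform integer.

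**Lemma 8.** *Let $d\ge2$ and $1\le h\le d$. There are $\alpha$ and $P$, of degree at most $d$ and entropy per unit at most $h$, such that $R(P,\alpha)=\Omega(\min\{1,h/\log n\}^2)$.*

*Proof.* Set
$$k=\min\{\lfloor h\rfloor,\ d-1,\ \lceil\log(8n)\rceil\},\qquad\ell=\lceil\log(8n)/k\rceil,\qquad M=2^{k\ell}\ge8n,\qquad\alpha=8nM .$$

*The network.* A block consists of $k$ chains, each with units $0,\dots,\ell-1$, and of $k\ell$ sources $(t,i)$ with $0\le t<\ell$ and $0\le i<k$. Unit $t$ of a chain is influenced

- with probability $1$ by unit $t+1$ of the same chain, if $t<\ell-1$;
- with probability $1/2$ by each source $(t,0),\dots,(t,k-1)$ of its block.

Take $\lfloor n/(2k\ell)\rfloor$ blocks. Leave the other units isolated, with outcomes $0$. The degree is at most $k+1\le d$ and the entropy per unit is at most $k\le h$. As $k\ell=O(\log n)$, the number $m$ of chains satisfies $n/(4\ell)\le m\le n/(2\ell)$.

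*The potential outcomes.*

- Source $(t,i)$ gets $a=b=(-1)^t\,2^{kt+i}\alpha^{-t-1}$.
- Chain unit $t\ge1$ gets $a=b=(-\alpha)^{-t}X_t$, where $X_t$ is uniform on $[0,\alpha]$, independently for all such units.
- Chain unit $0$ gets $a=-b=\pm1$, where the sign is common to all chains and specifies the hypothesis.

All values lie in $[-1,1]$, and $\tau=\pm2m/n$.

*The observations.* Fix $z$. The sources show constants, and different chains are independent. Consider one chain, and let $\xi_{t,i}$ indicate that source $(t,i)$ influences its unit $t$. With $X_0=\pm z_0$ and $X_\ell=0$,
$$(-\alpha)^ty'_t=X_t-X_{t+1}+\sum_i\xi_{t,i}2^{kt+i}.$$
Observing the chain is therefore equivalent to observing, for $0\le t<\ell$,
$$\sum_{u\ge t}(-\alpha)^uy'_u=X_t+U_t,\qquad\text{where }U_t=\sum_{u\ge t}\sum_i\xi_{u,i}2^{ku+i}\in[0,M).$$

Replace $X_t+U_t$ by $X_t$ for all $t\ge1$. Conditioning on the $\xi$'s shows that this changes the joint law by at most $\ell M/\alpha$ in total variation. After the replacement, only $\pm z_0+U_0$ depends on the hypothesis, and it is independent of the other coordinates. Since $U_0$ is uniform on $\{0,\dots,M-1\}$, its two laws are at distance $2/M$.

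The two laws of $y'$ are thus within distance $m(2\ell M/\alpha+2/M)\le1/4$. Lemma 3 gives $R(P,\alpha)\ge1/(8\ell^2)$. Finally, $\min\{\lfloor h\rfloor,d-1\}\ge h/2$, so $\ell=O(1+\log n/h)$. ∎

*Remark.* This network is acyclic. Hence $I+A$ and every realization of $I+\alpha G$ are invertible, and $\hat\tau_{net}$ is well-defined.

## 3.4 Lower Bound: The Degree Term

We now construct deterministic networks for which Lemma 6 is tight up to a constant.

**Lemma 9.** *Let $d\ge3$. There are $\alpha$ and $P\in\{0,1\}^{n\times n}$, of degree at most $d$, such that $R(P,\alpha)=\Omega(\min\{1,\log d/\log n\}^2)$.*

*Proof.* Let $d_0=\min\{d,\lfloor\sqrt n\rfloor\}$.

*A building block.* We need a symmetric $H\in\{0,1\}^{\nu\times\nu}$ with $\nu\le2\sqrt n$ and row sums at most $d-1$. At least $\nu/2$ of its eigenvalues should have a common modulus $\lambda\ge d_0^{1/6}$.

If $d_0\le4$, take the $2\times2$ all-ones matrix and $\lambda=2$. Otherwise, let $k=1+\lfloor\log(d_0-1)\rfloor\ge3$. Index $H$ by the $\nu=2^k-1$ nonzero vectors of $\mathbb F_2^k$, and set $H_{uv}=\langle u,v\rangle\bmod2$. The row sums are $2^{k-1}\le d_0-1$, and $H^2=2^{k-2}(I+\mathbf 1\mathbf 1^\top)$. So $\nu-1$ eigenvalues have modulus $\lambda=2^{k/2-1}\ge2^{k/6}\ge d_0^{1/6}$.

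*A tiny eigenvalue of high multiplicity.* Let $\ell$ be the smallest integer with $\lambda^{\ell-1}\ge4n^2$. Then $\ell=O(\log n/\log d_0)$. Let $N$ be the $\ell\times\ell$ matrix with ones directly above the diagonal and zeros elsewhere. Put
$$Q=I+N\otimes H,\qquad\Gamma=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.$$
Then $\Gamma$ is the adjacency matrix of a graph with $2\nu\ell$ vertices and degree at most $d$.

Diagonalizing $H$ splits $Q$ orthogonally into blocks $I+\lambda_iN$, one for each eigenvalue $\lambda_i$ of $H$. The matrices $I\pm\lambda N$ are conjugate by a diagonal sign matrix, so they have the same smallest singular value $\sigma$. They are invertible, and their inverses contain an entry of modulus $\lambda^{\ell-1}$. Thus $0<\sigma\le1/(4n^2)$.

It follows that $-\sigma$ is an eigenvalue of $\Gamma$ with multiplicity at least $\nu/2$. Set $\alpha=1/\sigma\ge4n^2$.

*The network.* The *core* consists of $\lfloor n/(4\nu\ell)\rfloor$ disjoint copies of $\Gamma$, so it has at most $n/2$ units. On the core, the kernel of $I+\alpha G$ has a dimension $m$ with $n/(16\ell)\le m\le n/2$.

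Take a matrix whose columns form a basis of this kernel. Choose rows $j_1,\dots,j_m$ that maximize the absolute determinant, and multiply on the right by the inverse of that submatrix. By Cramer's rule, this yields kernel vectors $x^1,\dots,x^m$ with entries in $[-1,1]$, where $x^i_{j_i}=1$ and $x^i_{j_u}=0$ for $u\ne i$.

Add $m$ targets, where target $i$ is influenced only by $j_i$, with probability $1$. All remaining units are isolated, with outcomes $0$.

*The potential outcomes.* On the core, let $a=b=\sum_it_ix^i$ with independent $t_i$ uniform on $[0,1/n]$. Give the targets $a=-b=\pm1$ with a common sign.

Every core unit shows $0$. Target $i$ shows $\pm z_i+\alpha t_i$. For fixed $z$, the two laws are therefore within distance $2mn/\alpha\le1/4$. As $|\tau|=2m/n\ge1/(8\ell)$, Lemma 3 gives the claim. ∎

*Proof of the lower bound in Theorem 1.* Apply Lemma 8 if $h\ge\log d$, and Lemma 9 otherwise. ∎

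# 4 Influence of Moderate Strength

This chapter proves Theorem 2. Here a linear estimator suffices, and we choose the design to fit the network.

## 4.1 Design and Error Analysis

*Proof of the upper bound in Theorem 2.* Let $\kappa=1+\alpha^2d$ and
$$W=(BB^\top+\kappa I)^{-1}\preceq I/\kappa,\qquad\Sigma=B^\top WB\preceq I .$$
By the Cauchy–Schwarz inequality, $1=B_{jj}^2\le(W^{-1})_{jj}\Sigma_{jj}\le2\kappa\Sigma_{jj}$.

Draw $w\sim\mathcal N(0,W)$ and put $v=B^\top w$. Independently, draw independent signs $\xi_j$ with means $(2\kappa\Sigma_{jj})^{-1/2}\le1$. Assign $z_j=\xi_j\operatorname{sign}(v_j)$. Then
$$\langle w,y'\rangle=\langle v,\mu\rangle+\sum_j\delta_j\xi_j|v_j|+\alpha\langle w,(G-P)y\rangle .$$

- The first term is centered, with variance $\mu^\top\Sigma\mu\le n$.
- The second term has mean $(\pi\kappa)^{-1/2}\sum_j\delta_j$. Its expected conditional variance given $v$ is at most $\operatorname{tr}\Sigma\le n$. Its conditional mean is $\sqrt n$-Lipschitz in $v$, and so has variance at most $n$ by the Gaussian Poincaré inequality.
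- The third term is centered, with variance at most $\frac14\alpha^2d\operatorname{tr}W\le n/4$.

So $\langle w,y'\rangle$ has standard deviation at most $3\sqrt n$. Hence $\frac2n\sqrt{\pi\kappa}\,\langle w,y'\rangle$ is unbiased for $\tau$, with variance at most $36\pi\kappa/n$. Replacing $w$ by $\mathbb E[w\mid z]$ makes it a function of $(z,y')$ and, by Jensen's inequality, does not increase the variance. The estimator $0$ covers the case $\kappa>n$. ∎

## 4.2 Lower Bound

We need a technical lemma, which is proved in the appendix.

**Lemma 10.** *Let $Z_D$ be the sum of a $\mathrm{Binomial}(D,1/2)$ variable and three uniform variables on $[0,1]$, all independent. Its density $f$ satisfies $\int(f')^2/f\le16/(D+1)$.*

*Proof of the lower bound in Theorem 2.* Let $D=\lfloor d/2\rfloor$, $k=\lfloor d/6\rfloor$ and $M=\alpha/12$. We use $D+3k\le d$ sources with $a=b$. Of these, $D$ have outcome $1/12$, and three have outcome $2^{-i}/12$ for each $i\in[k]$. There are $\lceil n/2\rceil$ targets, and every source influences every target with probability $1/2$. Any other units are isolated, with outcomes $0$.

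For each target, independently, let $\mu_i$ be a sum of three independent uniform variables on $[0,M2^{-k}]$. Since $\alpha\le2^{d/6}$, we have $0\le\mu_i\le1/2$. Give the targets $\delta_i=\pm\delta_0$ with a common sign, where
$$\delta_0=\min\Big\{\frac12,\ \frac M8\sqrt{\frac{D+1}n}\Big\}.$$

The random edges supply the first $k$ binary digits of three uniform variables on $[0,1]$, and $\mu_i/M$ supplies the remaining digits. So the targets show $\pm\delta_0z_i$ plus independent copies of $MZ_D$.

For $u=\delta_0/M$, Lemma 10 gives
$$\int\Big(\sqrt{f(x-u)}-\sqrt{f(x+u)}\Big)^2dx\le4u^2\int\big((\sqrt f)'\big)^2\le\frac{16u^2}{D+1}\le\frac1{4n}.$$
This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. Lemma 3 now gives risk at least $\delta_0^2/2=\Omega(\min\{1,\alpha^2d/n\})$.

The same argument on the empty network, with $D=k=0$ and $M=1/6$, gives $\Omega(1/n)$. ∎

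## 4.3 Outlook

**Efficient estimation.** The estimator of Definition 3 sums over exponentially many networks. We do not know whether a polynomial-time estimator can be consistent uniformly in $\alpha$, even for $d=3$.

**Intermediate strength.** For a given $\alpha>2^{d/6}$, the upper bounds of both theorems apply. We have not shown that the smaller of the two is tight for each such $\alpha$.

**Inexact weights.** Theorem 1 uses that all active edges have exactly the same known weight, and Lemma 4 shows that some assumption on the weights is needed. It remains to determine how much uncertainty in the weights can be tolerated.

# 5 Conclusion

We studied how far the weak-influence condition of [Sch21] can be relaxed in the Bernoulli model, with known parameters and bounded potential outcomes. The rate $1/n$ holds up to strength $\alpha=O(1/\sqrt d)$. At unrestricted strength, linear estimators fail, but the treatment effect can still be estimated on networks of small degree. For $d\ge3$ and entropy per unit at most $h\le d$, the optimal worst-case root mean squared error is of order $\min\{1,(h+\log d)/\log n\}$, and no design or estimator improves on this order.

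# Appendix A: Fisher Information of a Smoothed Binomial

*Proof of Lemma 10.* Let $c_k=\binom Dk2^{-D}$, with $c_k=0$ outside $0\le k\le D$. Let $u_2$ and $u_3$ be the densities of sums of two and three independent uniform variables on $[0,1]$. Since $u_3'(x)=u_2(x)-u_2(x-1)$,
$$f(x)=\sum_kc_k\,u_3(x-k)=\sum_kc_{k-1}\,u_3(x-k+1),\qquad f'(x)=\sum_k(c_k-c_{k-1})\,u_2(x-k).$$

For $x\in[0,1]$, we have $u_2(x)=x$, $u_3(x)=x^2/2$ and $u_3(x+1)\ge1/2$. The case $x\in[1,2]$ is symmetric, and $u_2$ vanishes elsewhere. Thus $\min\{u_3(x),u_3(x+1)\}\ge u_2(x)^2/2$ for all $x$. Adding the two expressions for $f$ gives
$$4f(x)\ge\sum_k(c_k+c_{k-1})\,u_2(x-k)^2 .$$
By the Cauchy–Schwarz inequality,
$$f'(x)^2\le4f(x)\sum_{k=0}^{D+1}\frac{(c_k-c_{k-1})^2}{c_k+c_{k-1}}\,\mathbf 1_{[k,k+2]}(x).$$
Dividing by $f$ and integrating, we obtain
$$\int\frac{(f')^2}{f}\le8\cdot2^{-D}\sum_{k=0}^{D+1}\binom{D+1}k\Big(\frac{D+1-2k}{D+1}\Big)^2=\frac{16}{D+1}.\qquad∎$$
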